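# Acceleration from Gradient Directions Alone: A Scale-Free Duality Gap Technique

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that accelerated convex minimization does not need the lengths of the gradients. Our method sees only the ray spanned by each gradient. It uses no function values and no smoothness parameter. It attains the rate $O(LD/(\sigma k^2))$ of accelerated mirror descent in every norm, on every closed convex set and for every prox function, without logarithmic factors. The dimension-free rate previously known for this oracle is $O(1/k)$. The same iterates are optimal for all Hölder classes, and the guarantee holds for every convex monotone transformation of the objective at once. We also obtain the accelerated linear rate under strong convexity, an accelerated method that only compares function values, and, up to logarithms, the recently discovered $k^{-3}$ rate on the $\ell_1$ ball from directions alone.

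## 1. Introduction

Accelerated methods attain the best possible iteration complexity for smooth convex minimization. The approximate duality gap technique (ADGT) of Diakonikolas and Orecchia [4] derives them by controlling the difference between an upper and a lower bound on the optimal value. If $f$ is convex and $L$-smooth on a closed convex set $X$, and $\psi$ is $\sigma$-strongly convex in the same norm, the accelerated theorem of [4, Section 4.2] gives

$$
f(\hat x^{(k)})-\min_X f\le \frac{4L}{\sigma}\cdot\frac{D_\psi(x^\star,x^{(0)})}{(k+1)(k+2)},\tag{1.1}
$$

where $x^\star$ is a minimizer.

The proof of (1.1) adds up gradients with prescribed weights, so it needs their exact lengths. Those lengths are not always available. A comparison oracle cannot reveal them. They also change when $f$ is replaced by a monotone transformation of itself, although the minimization problem stays the same.

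We remove this requirement. Suppose that each query returns the gradient multiplied by an unknown positive number, chosen by an adversary and different at each query. Given $D\ge D_\psi(x^\star,x^{(0)})$, our method guarantees for every $k\geq 1$ that

$$
f(\hat x^{(k)})-\min_X f\le \frac{1280\,L D}{\sigma k^2}.\tag{1.2}
$$

This is a special case of our main result, Theorem 4.2. Besides using a weaker oracle, that theorem extends (1.1) in two ways.

* The method does not know $L$, $\sigma$, the norm or the degree of smoothness. Its bound holds for the best choice of these, including the nonsmooth case.
* The objective need not be smooth or convex. It is enough that some unknown monotone transformation of it is. For objectives that are already smooth and convex, this can give a rate faster than $k^{-2}$ (Section 4.2).

The idea is to let the algorithm fix the scale of each gradient. A logarithmic term in the mirror step normalizes the gradient so that the predicted decrease equals one. In these units, the directional derivative towards a minimizer is an unknown number $\rho_i$. The lower bound controls $\sum_i\rho_i$, the upper bound contracts according to $\sum_i 1/\rho_i$, and the Cauchy–Schwarz inequality joins the two. The algorithm never needs to learn any $\rho_i$.

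We do not improve the numerical constant in (1.1); ours is larger. Our method also needs one length scale as input, either $D$ or a target accuracy divided by $L$. Some such input is unavoidable (Remark 4.4).

### 1.1. Related Work

The bound (1.1) originates in the work of Nesterov [20]. With exact gradients, later work found optimal constants in the Euclidean case [12, 23] and methods that adapt to unknown smoothness [21, 11]. In 2026, Martínez-Rubio, Bullins, Guzmán and Molina [15] and Loginov et al. [14] obtained faster rates when the feasible set is much smaller than the ball of the smoothness norm. All these methods use gradient lengths or function values.

Methods that use only directions are classical. They include normalized subgradient descent [18], the Frank–Wolfe method with fixed step sizes [9], and cutting-plane methods. The first two give $O(1/k)$ on smooth problems [8, 9]. Normalized descent adapts to Hölder smoothness at the nonaccelerated rate $k^{-(1+\nu)/2}$ [6, 22]. Cutting-plane rates depend on the dimension.

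The closest work concerns comparison oracles. Karabag, Neary and Topcu [10] and Zhang and Li [25] estimate gradient directions from comparisons. The latter minimize smooth convex functions with $\tilde O(n/\epsilon)$ comparisons, and ask whether acceleration is possible without gradient norms. Lobanov, Gasnikov and Krasnov [13] propose an accelerated randomized coordinate method with comparison-based line searches for unconstrained strongly convex problems. Regularization does not reduce the convex case to that one, because adding a regularizer requires the scale of $f$. We know of no earlier proof of (1.2) from directions alone, even in the unconstrained Euclidean case.

Several ingredients are borrowed. Our three sequences are those of Tseng's scheme [24], and our regularized model follows [4]. The logarithmic term is reminiscent of proximal analytic centers [19]. The trade-off between descent and dual progress is the intuition behind linear coupling [1]. Restarts follow [17], and the treatment of gradient errors parallels [3]. Section 4.5 combines the stable centers of [2, 16, 14] and the descent-or-cut argument of [15] with slack variables as in [5].

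### 1.2. Notation

The set $X\subseteq\mathbb R^n$ is closed and convex, $\|\cdot\|$ is a norm with dual $\|\cdot\|_*$, and $|\cdot|$ is the Euclidean norm. Superscripts in parentheses denote time, and $t_+=\max\{t,0\}$. For a convex $f$, the symbol $\nabla f(x)$ denotes a fixed subgradient, and
$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle.$$

### 1.3. Preliminaries

**Definition 1.1.** Let $\nu\in[0,1]$. A convex $f:X\to\mathbb R$ is *$(L,\nu)$-smooth* if, for all $x,y\in X$,
$$
D_f(y,x)\le\omega(\|y-x\|),\qquad\text{where }\ \omega(t)=\frac{L\,t^{1+\nu}}{1+\nu}.
$$

The case $\nu=1$ is $L$-smoothness. The case $\nu=0$ covers subgradients of dual norm at most $L/2$.

**Definition 1.2.** A *direction oracle with error $\eta\ge0$* answers a query $x$ with a vector $g$ such that $\|cg-\nabla f(x)\|_*\le\eta$ for some $c\ge0$. The number $c$ is not revealed and may depend on the whole history. The oracle is *exact* if $\eta=0$.

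We fix $x^{(0)}\in X$ and a differentiable $\psi$ such that, for some $q\ge2$ and $\sigma>0$,
$$D_\psi(u,v)\ge\frac\sigma q\|u-v\|^q\qquad\text{for all }u,v\in X.$$
The setting of (1.1) is $q=2$. For an input $D>0$, let
$$
\phi=D_\psi(\cdot,x^{(0)}),\qquad Q=\{u\in X:\phi(u)\le D\},\qquad R=(qD/\sigma)^{1/q}.
$$
The set $Q$ is compact and convex, and it lies within distance $R$ of $x^{(0)}$. We write $x^*$ for a minimizer of $f$ on $Q$. If $D\ge\phi(x^\star)$, then $x^*$ also minimizes $f$ on $X$.

First-order optimality gives the following standard fact.

**Fact 1.3.** If $m-\phi$ is affine and $v$ minimizes $m$ on $Q$, then $m(u)\ge m(v)+\frac\sigma q\|u-v\|^q$ for all $u\in Q$.

We use differentiability of $\psi$ only through this fact, so the entropy on the simplex is also admissible.

## 2. A Scale-Free Gap

Throughout, $f$ is $(L,\nu)$-smooth. We track the quantity
$$
G(y)=\big(f(y)-f(x^*)-2\eta R\big)_+,
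$$
which is the optimality gap when the oracle is exact.

### 2.1. Upper Bound

The first lemma measures the progress of a step by a ratio that does not depend on the length of $g$.

**Lemma 2.1.** Let $g$ be the answer of the oracle at $x\in Q$.

(a) If $w\in Q$ and $\langle g,w-x^*\rangle\le0$, then $G(w)\le\omega(\|w-x\|)+\eta\|w-x\|$.

(b) Let $y,v,u\in Q$ and $\tau\in(0,1]$. Suppose that $x=(1-\tau)y+\tau v$ and $\langle g,y-u\rangle>0$. Define
$$
y^+=(1-\tau)y+\tau u,\qquad \rho=\frac{\langle g,y-x^*\rangle}{\langle g,y-u\rangle},\qquad
\theta=\begin{cases}1-\tau/\rho,&\rho>\tau,\\0,&\rho\le\tau.\end{cases}
$$
Then $G(y^+)\le\theta\,G(y)+\omega(\tau\|u-v\|)+4\eta\tau R$.

*Proof.* Take $c$ from Definition 1.2 and let
$$\ell(w)=f(x)-f(x^*)-2\eta R+c\langle g,w-x\rangle.$$
Convexity and smoothness give, for all $w\in Q$,
$$
\ell(w)-\eta\|w-x\|\le f(w)-f(x^*)-2\eta R\le\ell(w)+\eta\|w-x\|+\omega(\|w-x\|).\tag{2.1}
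$$
Since $\|x^*-x\|\le2R$, the left inequality implies $\ell(x^*)\le0$. In (a) we have $\ell(w)\le\ell(x^*)\le0$, and the right inequality gives the claim.

For (b), let $h=c\langle g,y-u\rangle\ge0$. Then
$$
\ell(y)=\ell(x^*)+\rho h\le\rho h,\qquad \ell(y^+)=\ell(y)-\tau h.
$$
If $\rho\le\tau$, it follows that $\ell(y^+)\le0$. Otherwise $h\ge\ell(y)/\rho$, so $\ell(y^+)\le(1-\tau/\rho)\ell(y)$. In both cases $\ell(y^+)\le\theta\ell(y)$.

Finally, $\|y-x\|\le2\tau R$ and $\|y^+-x\|=\tau\|u-v\|\le2\tau R$. Apply the left inequality of (2.1) at $y$ and the right one at $y^+$. ∎

### 2.2. Lower Bound

The lower bound of ADGT is the minimum of a regularizer plus a weighted sum of linearizations. We omit the function values from this sum and determine each weight implicitly.

Fix $\delta>0$, and start from $m_0=\phi$ and $v^{(0)}=x^{(0)}$. Given $y^{(i-1)}\in Q$ and a vector $g^{(i)}$ with $\max_{u\in Q}\langle g^{(i)},y^{(i-1)}-u\rangle>0$, set

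$$
\begin{gathered}
v^{(i)}=\operatorname*{argmin}_{u\in Q}\big\{m_{i-1}(u)-\delta\ln\langle g^{(i)},y^{(i-1)}-u\rangle\big\},\\
a_i=\frac{\delta}{\langle g^{(i)},y^{(i-1)}-v^{(i)}\rangle},\qquad
m_i(u)=m_{i-1}(u)+a_i\langle g^{(i)},u-v^{(i)}\rangle.
\end{gathered}\tag{2.2}
$$

The objective in the first line is $+\infty$ where the inner product is not positive. Its minimum is attained because $Q$ is compact. Multiplying $g^{(i)}$ by a positive number changes neither $v^{(i)}$ nor $m_i$.

Define
$$
M_i=m_i(v^{(i)}),\qquad \rho_i=\frac{\langle g^{(i)},y^{(i-1)}-x^*\rangle}{\langle g^{(i)},y^{(i-1)}-v^{(i)}\rangle}.
$$
The algorithm can compute $M_i$, but not $\rho_i$.

**Lemma 2.2.** The point $v^{(i)}$ minimizes $m_i$ on $Q$, and
$$
\frac\sigma q\sum_{j=1}^i\|v^{(j)}-v^{(j-1)}\|^q\le M_i\le D+\delta\sum_{j=1}^i(1-\rho_j).\tag{2.3}
$$

*Proof.* The gradient of the logarithmic term at $v^{(i)}$ is $a_ig^{(i)}$. For $u\in Q$, differentiate the objective of (2.2) at $v^{(i)}$ in the direction $u-v^{(i)}$. Optimality and the convexity of $m_{i-1}$ give
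$$
0\le m_{i-1}(u)-m_{i-1}(v^{(i)})+a_i\langle g^{(i)},u-v^{(i)}\rangle=m_i(u)-m_i(v^{(i)}).
$$
This proves the first claim.

By Fact 1.3,
$$M_i=m_{i-1}(v^{(i)})\ge M_{i-1}+\tfrac\sigma q\|v^{(i)}-v^{(i-1)}\|^q.$$
Since $M_0=0$, the left inequality in (2.3) follows. For the right one, use $M_i\le m_i(x^*)$, $\phi(x^*)\le D$ and $a_j\langle g^{(j)},x^*-v^{(j)}\rangle=\delta(1-\rho_j)$. ∎

**Remark 2.3.** The update (2.2) is an ordinary mirror step with an implicit step size. Let $v(a)$ minimize $m_{i-1}+a\langle g^{(i)},\cdot\rangle$ on $Q$. Then $a_i$ solves $a\langle g^{(i)},y^{(i-1)}-v(a)\rangle=\delta$. The left side is increasing wherever it is positive, so this is a one-dimensional search that makes no queries. We assume that it is solved exactly.

## 3. The Method in Continuous Time

The following formal computation explains the algorithm. No later proof depends on it.

Let $g^{(t)}$ be an exact direction at $y^{(t)}$, and let $v^{(t)}$ minimize $m_t$ on $Q$. Consider the dynamics
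$$
\dot y^{(t)}=\tau(v^{(t)}-y^{(t)}),\qquad
\dot m_t(u)=\delta\,\frac{\langle g^{(t)},u-v^{(t)}\rangle}{\langle g^{(t)},y^{(t)}-v^{(t)}\rangle},
$$
and suppose that the denominator stays positive.

The minimum of $m_t$ stays at zero. Evaluating $m_t$ at $x^*$ therefore gives $\int_0^t\rho_s\,ds\le t+D/\delta$. Convexity gives $\frac{d}{dt}\ln G(y^{(t)})\le-\tau/\rho_t$. By the Cauchy–Schwarz inequality,
$$
G(y^{(t)})\le G(y^{(0)})\exp\Big(-\frac{\tau t^2}{t+D/\delta}\Big).
$$
With $\delta=D/N$ and $\tau=4/N$, the gap shrinks by a factor $e^{2}$ in time $N$. We use these parameters in discrete time.

## 4. The Discrete Method and Its Errors

Two new effects appear in discrete time. Each step incurs the error $\omega(\tau\|v^{(i)}-v^{(i-1)}\|)$, which the left side of (2.3) controls. In addition, $\rho_i$ can be negative, because the gradient is no longer taken at $y^{(i-1)}$. Lemma 2.1 shows that this happens only when the current point is already accurate. Two stopping tests preserve that accuracy.

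**Stage$(N,y^{(0)})$.** Set $\tau=4/N$, $\delta=D/N$, $m_0=\phi$ and $v^{(0)}=x^{(0)}$. For $i=1,\dots,N$:

1. Query $x^{(i)}=(1-\tau)y^{(i-1)}+\tau v^{(i-1)}$ and receive $g^{(i)}$.
2. If $\max_{u\in Q}\langle g^{(i)},y^{(i-1)}-u\rangle\le0$, return $y^{(i-1)}$.
3. Compute $v^{(i)}$ and $m_i$ by (2.2). If $M_i>2D$, return $y^{(i-1)}$.
4. Set $y^{(i)}=(1-\tau)y^{(i-1)}+\tau v^{(i)}$.

If neither test applies at any step, return $y^{(N)}$. All queries lie in $Q$.

Define
$$
r=\nu+\frac{1+\nu}{q}\le2,\qquad
E_N=N^{1-(1+\nu)/q}\,\omega(4R/N)=4^{1+\nu}\omega(R)N^{-r}.
$$

**Proposition 4.1.** For $N\ge4$ and $y^{(0)}\in Q$, the output $y$ of Stage$(N,y^{(0)})$ satisfies
$$
G(y)\le\max\big\{e^{-2}G(y^{(0)})+2E_N,\ 4E_N\big\}+16\eta R.
$$

*Proof.* Let $y=y^{(t)}$, where $0\le t\le N$. Steps $1,\dots,t$ passed both tests, so $M_t\le2D$. By (2.3),
$$\sum_{i\le t}\|v^{(i)}-v^{(i-1)}\|^q\le2R^q.$$
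Since $1+\nu\le q$, Hölder's inequality gives
$$
\sum_{i\le t}\omega(\tau\|v^{(i)}-v^{(i-1)}\|)\le N^{1-(1+\nu)/q}\,2^{(1+\nu)/q}\,\omega(\tau R)\le2E_N.
$$
Apply Lemma 2.1(b) at each step, with $u=v^{(i)}$. The resulting factors $\theta_i$ lie in $[0,1]$, and $4\eta\tau RN=16\eta R$. Hence
$$
G(y)\le G(y^{(0)})\prod_{i\le t}\theta_i+2E_N+16\eta R.\tag{4.1}
$$
If $\rho_i\le\tau$ for some $i\le t$, the product vanishes and the claim follows. From now on, assume that $\rho_i>\tau$ for all $i\le t$.

Suppose that $t=N$. Since $M_N\ge0$, inequality (2.3) gives $\sum_i\rho_i\le N+D/\delta=2N$. By the Cauchy–Schwarz inequality, $\sum_i1/\rho_i\ge N/2$. Therefore $\prod_i\theta_i\le e^{-\tau N/2}=e^{-2}$, and (4.1) gives the claim.

Suppose instead that $t<N$. We show that $\langle g^{(t+1)},y-x^*\rangle\le0$. This is immediate if the test in line 2 applied. If the test in line 3 applied, then
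$$
2D<M_{t+1}\le2D-\delta\sum_{i\le t+1}\rho_i.
$$
The first $t$ ratios are positive, so $\rho_{t+1}<0$, as required.

Now $\|y-x^{(t+1)}\|\le2\tau R$, and Lemma 2.1(a) gives
$$G(y)\le\omega(2\tau R)+2\eta\tau R\le4E_N+2\eta R.\qquad∎$$

### 4.1. Accelerated Smooth and Weakly Smooth Minimization

The complete method, which we call (DIR), is as follows.

* Query $x^{(0)}$, receive $g$, and take a minimizer of $\langle g,\cdot\rangle$ on $Q$. This counts as the stage $N=4$.
* Run the stages $N=8,16,32,\dots$, starting each from the output of the previous one.

Let $\hat x^{(k)}$ be the output of the last stage completed within $k$ queries. The only inputs are $X$, $\psi$, $x^{(0)}$ and $D$.

**Theorem 4.2.** Let $f$ be convex and $(L,\nu)$-smooth, and let (DIR) use a direction oracle with error $\eta$. Then, for every $k\ge1$,
$$
f(\hat x^{(k)})-f(x^*)\le\frac{1280\,L}{1+\nu}\cdot\frac{(qD/\sigma)^{(1+\nu)/q}}{k^{\nu+(1+\nu)/q}}+21\eta R.
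$$
In particular, (1.2) holds when $\nu=1$, $q=2$, $\eta=0$ and $D\ge D_\psi(x^\star,x^{(0)})$.

*Proof.* We show by induction that the output of stage $N$ satisfies
$$G\le5E_N+19\eta R.$$
For $N=4$, Lemma 2.1(a) gives $G\le\omega(R)+\eta R$, and $\omega(R)\le E_4$. For the inductive step, note that $E_{N/2}\le4E_N$ because $r\le2$. Proposition 4.1 then applies, since $20e^{-2}+2<5$ and $19e^{-2}+16<19$.

Stage $N$ ends after at most $2N-7$ queries in total. If it is the last stage completed within $k$ queries, then $k<4N-7$, so $N>k/4$. Thus
$$5E_N\le5\cdot4^{1+\nu+r}\omega(R)k^{-r}\le1280\,\omega(R)k^{-r}.$$
Adding the $2\eta R$ from the definition of $G$ completes the proof. ∎

For $q=2$ and $\nu=0$, this is the rate of dual averaging in [4, Section 4.1]. On $\ell_q$ balls with $2\le q<\infty$ and dimension at least $k$, the exponent is optimal even for methods that see exact values and gradients [7].

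A target accuracy can replace the input $D$.

**Corollary 4.3.** Let $\nu=1$, $q=2$ and $\eta=0$. Given the number $\sigma\epsilon/L$ in place of $D$, there is a method whose output is $\epsilon$-optimal on $X$ at all times after
$$1+144\sqrt{L\,D_\psi(x^\star,x^{(0)})/(\sigma\epsilon)}$$
direction queries.

*Proof.* For $j=0,1,\dots$, run (DIR) for $2^j$ queries with $D=4^j\sigma\epsilon/(1280L)$, and report the latest result. By (1.2), every run with $D\ge\phi(x^\star)$ returns an $\epsilon$-optimal point. The first such run has $j=0$ or $2^j<72\sqrt{L\phi(x^\star)/(\sigma\epsilon)}$. It ends after fewer than $2^{j+1}$ queries in total. ∎

**Remark 4.4.** A deterministic method needs some length scale. For $f(x)=\frac12(x-a)^2$ on $\mathbb R$, the oracle may return only signs, so $k$ queries allow finitely many outputs. The error is then $(1-o(1))a^2/2$ as $a\to\infty$, whereas (1.1) is $O(a^2/k^2)$.

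### 4.2. Monotone Transformations of the Objective

An exact direction oracle cannot distinguish $f$ from a monotone transformation of $f$. Hence one run of (DIR) obeys the bound of Theorem 4.2 for all convex transformations simultaneously.

**Corollary 4.5.** Let $f=\chi\circ h$, where $h$ is convex and $(L,\nu)$-smooth and $\chi$ is differentiable with $\chi'>0$. Run (DIR) on positive multiples of $\nabla f=\chi'(h)\nabla h$, without knowledge of $\chi$ or $h$. Then
$$
f(\hat x^{(k)})\le\chi\Big(\min_Qh+1280\,\omega(R)k^{-r}\Big),
$$
provided that $\chi$ is defined and nondecreasing up to this argument.

*Proof.* The answers form an exact direction oracle for $h$. Apply Theorem 4.2 to $h$, and then apply $\chi$. ∎

For example, take $q=2$ and $f(x)=\|Ax-b\|_p^p$ with $p\ge2$, and suppose that $Ax=b$ has a solution in $Q$. The function $h=\|Ax-b\|_p^2$ is $2(p-1)\|A\|^2$-smooth, where $\|A\|$ is the operator norm into $\ell_p$. Both gradients vanish where $h=0$, so the same proof applies. It gives $f(\hat x^{(k)})=O(k^{-p})$, whereas (1.1) applied to $f$ guarantees $O(k^{-2})$. The method reaches this rate without being told the transformation.

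### 4.3. Smooth and Strongly Convex Minimization

Suppose that $\psi$ is $1$-strongly convex on $\mathbb R^n$ and satisfies $0\le\psi(u)\le\frac\Theta2\|u\|^2$. In the Euclidean case we can take $\Theta=1$. We assume only quadratic growth, which follows from $\mu$-strong convexity.

**Theorem 4.6.** Let $f$ be convex and $L$-smooth, with a nonempty set $X^\star$ of minimizers on $X$. Suppose that
$$f(x)-\min_Xf\ge\tfrac\mu2\operatorname{dist}(x,X^\star)^2\qquad\text{for all }x\in X.$$
Given $\kappa=L/\mu$ and $d_0\ge\operatorname{dist}(x^{(0)},X^\star)$, a point with gap at most $\frac\mu24^{-s}d_0^2$ can be found with $s\lceil72\sqrt{\kappa\Theta}\rceil$ exact direction queries, for every integer $s\ge1$.

*Proof.* Suppose that $\operatorname{dist}(x,X^\star)\le d$. Run (DIR) from $x$ for $k=\lceil72\sqrt{\kappa\Theta}\rceil$ queries, with $\phi=\psi(\cdot-x)$ and $D=\Theta d^2/2$. By (1.2), the gap is at most $640L\Theta d^2/k^2\le\frac\mu2(d/2)^2$. By quadratic growth, the output is within $d/2$ of $X^\star$. Repeat $s$ times. ∎

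In the Euclidean case, this recovers the complexity $O(\sqrt\kappa\log(1/\epsilon))$ of [4, Section 4.4].

### 4.4. Minimization by Comparisons

A comparison oracle reports one true statement among $f(x)\le f(y)$ and $f(x)\ge f(y)$. The next theorem answers the question of [25] affirmatively.

**Theorem 4.7.** Let $f$ be convex and $L$-smooth on $\mathbb R^n$ in the Euclidean norm. Let $Q=\{u\in X:|u-x^{(0)}|\le R\}$, and suppose that $|\nabla f|\le\Lambda$ on $Q$. Given $L$, $R$, $\Lambda$ and $\epsilon$, a deterministic method finds an $\epsilon$-minimizer on $Q$ with
$$
O\Big(n\big(1+\sqrt{LR^2/\epsilon}\big)\log(2+n\Lambda R/\epsilon)\Big)
$$
comparisons.

*Proof.* We simulate a direction oracle by the procedure of [10, 25]. Let $b=\nabla f(x)$ and $\zeta>0$. For $|d|^2\le2$, comparing $f(x+\zeta d/L)$ with $f(x)$ certifies either $\langle b,d\rangle\le\zeta$ or $\langle b,d\rangle\ge-\zeta$.

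First test each coordinate vector $e_j$, and change coordinate signs so that $b_j\ge-\zeta$ for all $j$. Next, run a sequential tournament with tests $e_j-e_{j'}$. It finds an index $j^*$ with $b_j\le b_{j^*}+n\zeta$ for all $j$.

For each $j\ne j^*$, bisect $[0,1]$ with tests $\beta e_{j^*}-e_j$. The current interval $[\beta_-,\beta_+]$ always satisfies
$$
\beta_-b_{j^*}-n\zeta\le b_j\le\beta_+b_{j^*}+n\zeta.
$$
After $T$ bisections, put $g_j=\beta_-$ and $g_{j^*}=1$. With $c=(b_{j^*})_+$, we get
$$|cg-b|\le\sqrt n\,(2^{-T}\Lambda+n\zeta).$$

Taking $\zeta$ small enough and $T=O(\log(2+n\Lambda R/\epsilon))$ gives error $\eta=\epsilon/(42R)$. Apply Theorem 4.2 with $\psi=\frac12|\cdot|^2$, $D=R^2/2$ and $k=\lceil\sqrt{1280LR^2/\epsilon}\rceil$. ∎

### 4.5. Feasible Sets Smaller than the Norm Ball

The rates of [15, 14] are faster than (1.1) when smoothness is Euclidean and $X$ lies in an $\ell_p$ ball with $p<2$. Directions suffice for these rates too, up to logarithms. In this subsection we count queries only, and $R$ denotes the radius of the $\ell_p$ ball.

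**Theorem 4.8.** Let $1\le p<2$, let $X\subseteq\{u:\|u\|_p\le R\}$ be nonempty, closed and convex, and let $f$ be $(L,\nu)$-smooth in the Euclidean norm. For each $k\ge1$, a deterministic method that knows neither $L$ nor $\nu$ makes at most $k$ exact direction queries in $X$ and returns $\hat x\in X$ with
$$
f(\hat x)-\min_Xf\le C\,\frac{LR^{1+\nu}\log^7(2nk)}{k^{\nu+(1+\nu)/p}},
$$
where $C$ is an absolute constant.

For $p=\nu=1$, the rate is $\tilde O(LR^2/k^3)$.

*Proof.* We use Lemma 2.1 with $Q=X$ and $\eta=0$, together with the two lemmas of Appendix A.

*Parameters.* Fix an integer $B\ge8$. Let $\lambda$ be the least positive integer with $\lambda\ge4\ln(2n+600\lambda B)$, so that $\lambda=O(\log(2nB))$. Set
$$
N=100\lambda B,\qquad\tau=8/B,\qquad\gamma=RB^{-1/p}.
$$
Let $K_0$ be the set of triples $(a,s,b)\in\mathbb R^n\times\mathbb R_+^{2N}\times\mathbb R^n$ such that
$$
a+b\in X,\qquad\|a\|_1\le\gamma B,\qquad\|s\|_1\le\gamma B,\qquad|b|\le\gamma\sqrt B.
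$$
Every point of $X$ has such a decomposition $a+b$. To obtain it, put the coordinates of magnitude greater than $\gamma$ in $a$ and the others in $b$.

Let $\operatorname{cen}(\cdot)$ be the center of Lemma A.2, with $z=(a,s)$, $R_1=2\gamma B$ and $R_2=\gamma\sqrt B$.

*One stage.* Step $i$ starts from the current point $y$ and proceeds as follows.

1. Let $(\bar a,\bar s,\bar b)=\operatorname{cen}(K_{i-1})$ and $v=\bar a+\bar b$. Query $(1-\tau)y+\tau v$ and receive $g$.
2. Let $u$ minimize $\langle g,\cdot\rangle$ on $\{u\in X:|u-v|\le\gamma\}$. Put $h=\langle g,y-u\rangle$ and $\tilde y=(1-\tau)y+\tau u$.
3. Compute the next point by Lemma A.1 on the segment $[y,u]$, with tolerance $\tau\gamma$.
4. Stop if $h\le0$ and $u$ minimizes $\langle g,\cdot\rangle$ on all of $X$. Otherwise set
$$
K_i=K_{i-1}\cap\big\{(a,s,b):\langle g,a+b-u\rangle\le h_+(2s_i/\gamma-1)\big\},\tag{4.2}
$$
and stop if $K_i$ is empty.

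The stage returns the last point computed in line 3. Each step uses $O(\log B)$ queries, and its new point has gap at most
$$\min\{G(y),G(\tilde y)\}+2\omega(\tau\gamma).$$

*The stage stops within $N$ steps.* The set $K_{i-1}$ is invariant under permutations of $s_i,\dots,s_{2N}$. Hence $\bar s_i\le\gamma B/N\le\gamma/4$ for $i\le N$.

Suppose that step $i$ does not stop. Let $(a',s',b')=\operatorname{cen}(K_i)$ and $v'=a'+b'$.

* If $h>0$, then by (4.2) either $s_i'\ge\gamma/2$ or $\langle g,v'\rangle<\langle g,u\rangle$. The second alternative implies $|v'-v|>\gamma$.
* If $h\le0$, then $\langle g,v'\rangle\le\langle g,u\rangle$. If also $|v'-v|<\gamma$, then $v'$ is a local, hence global, minimizer of $\langle g,\cdot\rangle$ on $X$. So is $u$, and the stage would have stopped. Thus $|v'-v|\ge\gamma$.

In every case the center moves by at least $\gamma/4$. So $N$ steps without stopping would move it by at least $25\lambda B\gamma$. Lemma A.2 bounds the total movement by $(6\lambda+\sqrt{300\lambda})B\gamma$, which is smaller.

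*The stage contracts the gap.* Call a step *terminal* if $\langle g,\tilde y-x^*\rangle\le0$. At such a step, Lemma 2.1(a) gives $G(\tilde y)\le\omega(\tau\gamma)$. A step that meets the first stopping rule is terminal.

At a nonterminal step,
$$
\langle g,x^*-u\rangle<(1-\tau)h\le h_+.
$$
Hence $x^*$ satisfies the constraint in (4.2) with $s_i=\gamma$. It also satisfies it with $s_i=0$, unless $h>0$ and $\langle g,y-x^*\rangle<2h$. Call the step *good* in this exceptional case. At a good step, Lemma 2.1(b) gives
$$G(\tilde y)\le(1-\tau/2)G(y)+\omega(\tau\gamma).$$

Suppose that no step is terminal. Then the stage ends with $K_i$ empty, and more than $B$ steps must be good. Otherwise, a decomposition of $x^*$ with $s_j=\gamma$ at the good steps and $s_j=0$ elsewhere would belong to $K_i$.

Since $(1-\tau/2)^B\le e^{-4}$, in all cases
$$
G_{\rm out}\le e^{-4}G_{\rm in}+\mathcal E_B,\qquad
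\mathcal E_B=3N\omega(\tau\gamma)=300\cdot8^{1+\nu}\lambda\,\omega(R)B^{-\nu-(1+\nu)/p}.
$$

*Combining the stages.* Query any point of $X$ and minimize the resulting linear function on $X$. By Lemma 2.1(a), this gives $G\le\omega(2R)\le\mathcal E_8$. Then run the stages $B=8,16,\dots$.

The exponent of $1/B$ in $\mathcal E_B$ is at most $3$, and $\lambda$ is nondecreasing in $B$. Hence $\mathcal E_{B/2}\le8\mathcal E_B$, and induction gives $G\le2\mathcal E_B$ after stage $B$.

The stages up to $B$ use $O(B\log B\log(2nB))$ queries. We can therefore afford a final $B\le k$ of order at least $k/\log^2(2nk)$, which proves the bound. If no stage fits in the budget, then $k=O(\log 2n)$ and the initial point already satisfies it. ∎

## 5. Conclusion

The accelerated rate depends only on the directions of the gradients. A logarithmic term in the mirror step supplies the missing scale, and the resulting method adapts to the smoothness class and to monotone transformations of the objective. We have not optimized the constant in (1.2), and we do not know whether the constants attainable with exact gradients can be matched. It also remains open whether the extra logarithms in Theorem 4.8 can be removed.

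## Appendix A. Line Search and Stable Centers

**Lemma A.1.** Let $f$ be $(L,\nu)$-smooth, $y,u\in X$ and $t>0$. With $O(\log(2+\|u-y\|/t))$ exact direction queries, one can find a point of $[y,u]$ whose value is at most $\min_{[y,u]}f+2\omega(t)$.

*Proof.* Each query certifies that the slope $\langle\nabla f,u-y\rangle$ at the queried point is nonnegative, or that it is nonpositive. If it is nonnegative at $y$, return $y$. If it is nonpositive at $u$, return $u$.

Otherwise bisect until reaching a subsegment $[w,w']$ of length at most $t$, with nonpositive slope at $w$ and nonnegative slope at $w'$. This subsegment contains a minimizer on $[y,u]$. Therefore
$$
f(w)-\min_{[y,u]}f\le\langle\nabla f(w),w-w'\rangle\le\langle\nabla f(w)-\nabla f(w'),w-w'\rangle.
$$
The last expression equals $D_f(w,w')+D_f(w',w)\le2\omega(t)$. ∎

The next lemma is a regularized form of the Steiner-point estimates in [2, 16, 14]. We include a proof of the version we need.

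**Lemma A.2.** Let $K_0\supseteq\dots\supseteq K_N$ be nonempty compact convex subsets of
$$\{(z,b)\in\mathbb R^m\times\mathbb R^n:\|z\|_1\le R_1,\ |b|\le R_2\}.$$
Let $\lambda\ge4\ln(2(m+N))$ and $\beta=2R_1\sqrt\lambda/R_2^2$. For a standard Gaussian vector $\xi\in\mathbb R^m$, define
$$
\operatorname{cen}(K)=\mathbb E\operatorname*{argmax}_{(z,b)\in K}\Big\{\langle\xi,z\rangle-\frac\beta2|b|^2\Big\}.
$$
Then $\operatorname{cen}(K_i)\in K_i$, and
$$
\sum_{i=1}^N|\operatorname{cen}(K_i)-\operatorname{cen}(K_{i-1})|\le3\lambda R_1+\sqrt{3N}\,R_2.
$$

*Proof.* Let $H_i(\xi)$ be the maximum value over $K_i$. This function is convex and Lipschitz, so it is differentiable almost everywhere. At such points the maximizer $(z_i,b_i)$ is unique: $z_i=\nabla H_i(\xi)$, and strict concavity determines $b_i$. Its expectation lies in $K_i$ by convexity.

Put $\Delta_i=H_{i-1}-H_i\ge0$. Gaussian integration by parts gives $\mathbb Ez_{i-1}-\mathbb Ez_i=\mathbb E[\xi\Delta_i]$. Choose deterministic unit vectors $e_i$ such that
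$$|\mathbb Ez_{i-1}-\mathbb Ez_i|=\mathbb E[\langle e_i,\xi\rangle\Delta_i].$$
Let $Z$ be the maximum of $\|\xi\|_\infty$ and the numbers $|\langle e_i,\xi\rangle|$. A standard normal variable $W$ satisfies $\mathbb Ee^{W^2/4}=\sqrt2$, so Jensen's inequality gives $\mathbb EZ^2\le\lambda$.

The differences telescope:
$$
\sum_i\Delta_i=H_0-H_N\le2R_1\|\xi\|_\infty+\frac\beta2R_2^2\le R_1(2Z+\sqrt\lambda).
$$
Hence
$$\sum_i|\mathbb Ez_{i-1}-\mathbb Ez_i|\le R_1\,\mathbb E\big[Z(2Z+\sqrt\lambda)\big]\le3\lambda R_1.$$

Since $K_i\subseteq K_{i-1}$, first-order optimality of $(z_{i-1},b_{i-1})$ gives $\Delta_i\ge\frac\beta2|b_i-b_{i-1}|^2$. Therefore
$$
\sum_i|\mathbb Eb_i-\mathbb Eb_{i-1}|^2\le\frac2\beta\cdot3R_1\sqrt\lambda=3R_2^2.
$$
The Cauchy–Schwarz inequality and the triangle inequality complete the proof. ∎
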